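# Expert-Supervised Reinforcement Learning under Hidden Confounding: In Mixing Environments the Bias Is Bounded by Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) usually assumes that the data record everything the expert knew. We remove this assumption. Each episode has a hidden variable, unaffected by the actions, that may change the expert's policy, the dynamics and the rewards at every step. Given this variable, we assume that the recorded state is Markov, that it mixes in $L$ steps, and that the value span is below $D$. For a target policy with coverage ratio $C$, we have three results. 1) Two such models that generate the same data agree on its total value up to $O(CDL\cdot I)$, where $I$ bounds the mutual information between the hidden variable and the episode in both models. The bound has no further dependence on the horizon, and it needs no proxies, instruments or separation between hidden types. It is tight up to a constant when $D=1$. 2) A doubly robust estimator has bias of the same order under any working mixture model that meets the mixing and span conditions, paying in addition for that model's excess log-loss. 3) With at most $m$ hidden types and polynomially many episodes, a hypothesis test returns a policy that, with high probability, is no worse than the expert. Its regret against covered Markov policies is $O(CDL\log(2m))$. The test is computationally expensive. We also give a polynomial-time estimator whose bias is linear in $m$ when all one-step probabilities are bounded below.

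## 1 Introduction

Offline RL is most attractive where experiments are costly or unethical, as in medicine. In those settings the expert who generated the data usually knows more than the record shows. A physician treats the patients who look sick, and an algorithm that cannot see what she saw may decide that treatment causes the bad outcomes.

Sonabend-W et al. [1] use this bias to motivate Expert-Supervised RL (ESRL). Their method overrides a noisy expert only when a hypothesis test supports doing so. The test is computed in a model where the recorded state explains the expert's choices. It therefore guards against small samples, but not against missing information.

Consider an example with one recorded state and $\tau$ decisions. Half of the patients are sick, and this is not recorded. The guideline is to treat exactly the sick, and the physician follows it at each step with probability $0.9$. Healthy patients have mean reward $0.9$. Sick patients have mean reward $0.5$ if treated and $0.1$ otherwise. In the pooled data, treated steps average $0.54$ and untreated steps average $0.82$. With enough data, the test confidently recommends never treating. That policy has value $0.5\tau$, against $0.68\tau$ for the physician, so one hidden bit has caused a loss linear in the horizon.

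In this example a long record reveals who is sick, and we could analyze the two groups separately. In general the hidden types overlap, they may differ in a new way at every step, and they cannot be recovered. Estimated labels also depend on the outcomes we want to analyze.

We show that recovery is unnecessary. To bias a decision, a hidden variable must influence both what the expert does and what happens next. Each influence leaks information into the record, and a variable with $m$ values has only $\log m$ nats to leak over the whole episode. Our main lemma makes this precise, including for actions with delayed effects. In a mixing environment with coverage, the *total* bias is then at most proportional to the leaked information. For $m$ types, the value per step is determined up to $O(\log m/\tau)$.

**Handling Confounding.** Sensitivity analysis bounds how strongly the hidden variable affects the expert [2, 3]. Proximal methods identify values from proxy variables under rank or completeness conditions [4, 5]. We use neither approach. Entropy restrictions on a confounder were studied for a single decision in [6]. Here one information budget controls all $\tau$ decisions together.

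**Latent Types and Deconfounders.** The closest work is by Kausik et al. [7], who cluster episodes and evaluate within clusters. Their guarantee is for time-homogeneous, mixing and well-separated types. We keep mixing and drop the other two conditions. We also allow infinitely many types and a misspecified model. Bian et al. [8] allow variation over both subjects and time through a structured latent factor model.

The deconfounder [9] and its sequential version [10] propose adjusting for a fitted latent variable. D'Amour [11] showed that latent models with the same fit can disagree about causal effects. Corollary 4.2 bounds this disagreement in our setting. Our clustering step follows grouped fixed effects in panel data [12, 13], and double robustness has been used for latent factor models in [14].

**Off-Policy Policy Evaluation and Safety.** Our score is the doubly robust score of Kallus and Uehara [15], which builds on [16]. The use of mutual information to control selection bias comes from Russo and Zou [17]. That style of argument gives a square-root bound, which here would be of order $\sqrt{\tau\log m}$. We remove the horizon by showing that the first-order terms cancel. Our final test follows high-confidence policy improvement [18]. Work on evaluation in partially observed processes [19, 20] and on safe improvement from abstracted states [21] allows hidden states, but assumes that the behavior policy does not see them.

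## 2 Problem Set-up

There are $S$ states, $A$ actions and $\tau$ steps. Rewards are binary, since replacing a reward in $[0,1]$ by a Bernoulli draw with that mean changes no value. An episode is
$$X=(s_1,a_1,r_1,\dots,s_\tau,a_\tau,r_\tau,s_{\tau+1}).$$

A *component* $P$ is a Markov decision process together with an expert. It consists of an initial law $P_0$, a behavior policy $\pi^P_t(a|s)$ and kernels $p^P_t(r,s'|s,a)$. We write $P_t(a,r,s'|s)$ for the product of the last two, and $P(X)$ for the probability of an episode.

In a *population*, each episode first draws a hidden variable $U$ and then draws $X$ from a component $P_U$. The data $\mathbf D_T=\{X_i\}_{i=1}^T$ are independent episodes with $U$ removed. The components and the law of $U$ are unknown. The noisy expert of [1], with a guideline that now depends on $U$, is a special case.

A *supervised policy* $\mu$ maps each $(s,t)$ to an action or to "defer". When it defers, the expert acts, using her knowledge of $U$. Let $c_t=1$ if $\mu(s_t,t)\in\{a_t,\text{defer}\}$, and $c_t=0$ otherwise. For a component $P$ we use the following notation.

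- $\Gamma^P_t(r,s'|s)$ is the one-step kernel under $\mu$. It equals the logged law of $(r_t,s_{t+1})$ given $s_t=s$ and $c_t=1$, whenever that is defined.
- $V^P_t(s)$ is the expected reward of $\mu$ from step $t$ onward, with $V^P_{\tau+1}=0$.
- $n^P_t(s)$ is the probability that $s_t=s$ under $\mu$.
- $b^P_t(s)$ is the probability that $s_t=s$ and $c_t=1$ under the expert.

The quantity of interest is $V(\mu)=\mathbb E[V_1^{P_U}(s_1)]\in[0,\tau]$. We write $V(\pi)$ for the value of always deferring.

Fix $C,D\ge1$ and an integer $L\ge1$. A Markov chain is *$L$-mixing* if, for every $t\le\tau-L$, any two rows of its transition matrix from time $t$ to time $t+L$ are within total variation $1/4$. We say that a component is

- **stable** for $\mu$ if its state chains under the expert and under $\mu$ are both $L$-mixing, and $\max_sV^P_t(s)-\min_sV^P_t(s)\le D-1$ for all $t$;
- **covered** for $\mu$ if $n^P_t(s)\le C\,b^P_t(s)$ for all $(s,t)$.

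Mixing bounds the span by $\sum_{j\ge0}4^{-\lfloor j/L\rfloor}=4L/3$, so $D=3L$ is always admissible. Throughout, we set
$$B=500\,CDL .$$

## 3 Expert-Supervised Learning with a Hidden Confounder

**Scoring an episode.** Let $w^P_t=\min\{C,n^P_t/b^P_t\}$, with $w^P_t=0$ where $b^P_t=0$. The doubly robust score of $\mu$ under $P$ is
$$\psi_P(X)=V^P_1(s_1)+\sum_{t=1}^\tau c_t\,w^P_t(s_t)\,\delta^P_t,\qquad \delta^P_t=r_t+V^P_{t+1}(s_{t+1})-V^P_t(s_t).$$
Under $P$ the summands are martingale differences, so $\mathbb E[\psi_{P_U}(X)]=V(\mu)$. We cannot compute this score. We will substitute a fitted component, chosen after looking at the episode.

Such a choice distorts the law of the episodes assigned to each component. We therefore compare scores under an *arbitrary* law $e$ on episodes. Let $R_e$ be the Markov law that has the same law of $s_1$ as $e$ and the same conditional laws of $(a_t,r_t,s_{t+1})$ given $s_t$. Conditional laws that are undefined are taken to be uniform. Define
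$$\mathcal D(e\|P)=\mathbb E_e\log\frac{R_e(X)}{P(X)} .$$
This is a sum of one-step relative entropies, and it equals $\mathrm{KL}(e\|P)-\mathrm{KL}(e\|R_e)$. Hence $0\le\mathcal D(e\|P)\le \mathrm{KL}(e\|P)$.

**Lemma 3.1.** *Let $P$ and $Q$ be stable for $\mu$, and let at least one of them be covered. For every law $e$ on episodes,*
$$\big|\mathbb E_e[\psi_P-\psi_Q]\big|\le B\,\{\mathcal D(e\|P)+\mathcal D(e\|Q)\}.$$

Lemma 3.1 says that two components which both explain a group of episodes well give that group nearly the same average score. The bound is linear in the divergences and contains neither $\tau$ nor $S$.

**Policy learning through hypothesis testing.** Let $\Pi$ be a set of supervised policies. It may contain all $(A+1)^{S\tau}$ of them. Given components $Q_1,\dots,Q_m$, assign each episode to its most likely component and measure the fit by
$$\Lambda(Q_1,\dots,Q_m)=\frac1T\sum_{i=1}^T\max_{z\le m}\log Q_z(X_i).$$
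For a risk level $\alpha\in(0,1)$, set $d=2\tau S^2A$ and
$$G=\log m+\frac{m^2d\log(T+1)+\log(3/\alpha)}{T},\qquad \zeta=\sqrt{\frac{2(\tau^2+\tau C^2D^2)\log(6|\Pi|/\alpha)}{T}} .$$

> **Algorithm 1**
>
> 1. Let $\Lambda^*$ be the maximum of $\Lambda$ over all components.
> 2. For each $\mu\in\Pi$, maximize $\Lambda$ over the compact set of components that are stable and covered for $\mu$. Call the maximum $\Lambda_\mu$, the maximizers $Q_1,\dots,Q_m$, and the assigned labels $z_i$. Discard $\mu$ if no such fit has positive likelihood.
> 3. For each remaining $\mu$, set
> $$\hat V(\mu)=\frac1T\sum_i\psi_{Q_{z_i}}(X_i),\qquad \mathrm{rad}(\mu)=B(\Lambda^*-\Lambda_\mu+2G)+\zeta .$$
> 4. Let $\bar R$ be the mean observed return. If the largest value of $\hat V(\mu)-\mathrm{rad}(\mu)$ exceeds $\bar R+\zeta$, return its maximizer. Otherwise always defer.

The term $\Lambda^*-\Lambda_\mu$ is a likelihood-ratio statistic for the hypothesis that $\mu$ is stable and covered. It widens the interval when the data do not support that hypothesis.

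**Assumption 3.2.** *$U$ takes at most $m$ values, and every true component is stable for every $\mu\in\Pi$.*

**Theorem 3.3 (Safety and regret).** *Under Assumption 3.2, with probability at least $1-\alpha$, Algorithm 1 and its output $\hat\mu$ satisfy all of the following.*

1. *$|\hat V(\mu)-V(\mu)|\le\mathrm{rad}(\mu)$ for every $\mu$ that is not discarded.*
2. *$V(\hat\mu)\ge V(\pi)$.*
3. *If every true component is covered for $\mu\in\Pi$, then $\mu$ is not discarded, $\mathrm{rad}(\mu)\le3BG+\zeta$, and*
$$V(\mu)-V(\hat\mu)\le6BG+4\zeta .$$

Safety requires no coverage assumption. Once $T$ is polynomially large, we have $G\le\log m+1$ and $\zeta\le1$. The regret is then $O(CDL\log(2m))$, while values range over $[0,\tau]$.

The proof also compares $\hat V(\mu)$ with the infeasible estimator that observes $U$ and knows the true components. For a covered policy they differ by at most $2BG$. Suppose that $T\to\infty$ with $T=o(\tau^2)$ and the other parameters fixed. Per step, this difference is then $o(T^{-1/2})$.

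## 4 Off-Policy Policy Evaluation with a Working Model

We now let $U$ be arbitrary and allow the fitted model to be wrong. A *working model* is a family of components $Q_z$ with a prior $\rho$. Let $\bar Q=\int Q_z\,\rho(dz)$, and let $\bar P$ be the true law of $X$. For each episode, draw a label from the working posterior $\rho(dz|X)\propto Q_z(X)\rho(dz)$ and call it $Z$. Then report $\psi_{Q_Z}(X)$.

**Theorem 4.1.** *Suppose that all true and working components are stable for $\mu$. Suppose also that either all true components or all working components are covered. Then*
$$\big|\mathbb E[\psi_{Q_Z}(X)]-V(\mu)\big|\le B\,\big\{I(U;X)+I(Z;X)+\mathrm{KL}(\bar P\|\bar Q)\big\}.$$

The three terms are the information leaked by the confounder, the information used by the label, and the excess log-loss per episode. The label need not resemble $U$. The theorem applies to any such model fitted on separate data, by any method.

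**Corollary 4.2 (Identification).** *Let two populations, with hidden variables $U$ and $U'$, generate the same law of $X$. Suppose that all their components are stable for $\mu$, and that the components of one population are covered. Then their values satisfy*
$$|V(\mu)-V'(\mu)|\le B\,\{I(U;X)+I(U';X)\}.$$

The information is small in several natural cases.

- With $m$ types, $I(U;X)\le\log m$.
- Let $U$ be a hidden severity path with $m$ levels and at most $k$ changes, not influenced by treatment. Counting paths gives $I(U;X)\le(k+1)\log(m\tau)$.
- Let $U\in[0,1]^k$, and let $\log P_0$ and every $\log P_t$ be $\ell$-Lipschitz in $U$ for the sup norm, with $\ell\ge1$. Comparing with the uniform mixture over a grid gives $I(U;X)\le1+k\log\lceil\ell(\tau+1)\rceil$.

**Computation.** Algorithm 1 solves nonconvex problems. Under a positivity condition, spectral clustering is enough for evaluation, at the price of replacing $\log m$ by $m$.

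**Theorem 4.3.** *Suppose that $U$ takes at most $m$ values. Suppose that in every true component all probabilities $P_0(s)$ and $P_t(a,r,s'|s)$ are at least a known $\lambda>0$. Let $T\ge m^2d\log(3Td/\alpha)$. There is an estimator $\tilde V(\mu)$, computable in polynomial time for each $\mu$, such that with probability at least $1-\alpha$,*
$$|\tilde V(\mu)-V(\mu)|\le O(m/\lambda^{9})+\zeta\qquad\text{for all }\mu\in\Pi .$$
*Here $\zeta$ is computed with $C=\lambda^{-2}$, $L=\lceil2/\lambda\rceil$ and $D=3L$.*

The types need not be separated, and the clusters need not be correct.

## 5 A Matching Lower Bound

Some bias is unavoidable, even with unlimited data.

**Theorem 5.1.** *Let $C\ge3$, and let $L,N$ be positive integers with $NL\le\tau$. There are two populations, each with three states, two actions and $2^N$ types, that generate the same law of $X$ and have the following properties.*

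1. *Every component is stable with $D=1$, and covered, for the constant policies $\mu_0\equiv0$ and $\mu_1\equiv1$.*
2. *In both populations, $I(U;X)\le2N/C$.*
3. *The two values of $\mu_1$ differ by $NL/3$.*
4. *At any sample size, any learner that returns a supervised policy has expected regret at least $NL/12$, against the better of $\mu_0$ and $\mu_1$, in one of the populations.*

The gap in part 3 is at least $\frac{CL}{12}\{I(U;X)+I(U';X)\}$. So when $D=1$, Corollary 4.2 is tight up to an absolute constant, jointly in coverage, mixing time and information. Taking $C=3$ shows that the order $L\log m$ in Theorem 3.3 is optimal for fixed $C$ and $D$. Taking $N=1$ and $L=\tau$ shows that mixing cannot be dropped, since one hidden bit then leaves a gap of $\tau/3$.

## 6 Conclusion

In a mixing environment with coverage, the cost of a hidden confounder is governed by the information it leaks over an episode. This gives approximate identification, an estimator that tolerates misspecification, and a safe test for overriding an expert who knows more than the record.

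There are three main limitations. The hidden variable must not respond to treatment. Our lower bound has $D=1$, so the best dependence on $D$ remains open. Finally, we have a polynomial-time method only for evaluation, and only under positivity.

## Broader Impact

These results identify a setting in which long observational records support causal conclusions without proxies. The bound on hidden information cannot be verified from the records alone, so it should be reported and varied like any sensitivity parameter. Our constants are conservative, and the intervals are not meant for direct clinical use.

## References

[1] A. Sonabend-W, J. Lu, L. A. Celi, T. Cai, P. Szolovits. Expert-supervised reinforcement learning for offline policy learning and evaluation. NeurIPS, 2020.

[2] N. Kallus, A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. NeurIPS, 2020.

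[3] H. Namkoong, R. Keramati, S. Yadlowsky, E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. NeurIPS, 2020.

[4] G. Tennenholtz, U. Shalit, S. Mannor. Off-policy evaluation in partially observable environments. AAAI, 2020.

[5] C. Shi, M. Uehara, J. Huang, N. Jiang. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. ICML, 2022.

[6] Z. Jiang, L. Wei, M. Kocaoglu. Approximate causal effect identification under weak confounding. ICML, 2023.

[7] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, A. Tewari. Offline policy evaluation and optimization under confounding. AISTATS, 2024.

[8] Z. Bian, C. Shi, Z. Qi, L. Wang. Off-policy evaluation in doubly inhomogeneous environments. JASA, 2025.

[9] Y. Wang, D. Blei. The blessings of multiple causes. JASA, 2019.

[10] I. Bica, A. Alaa, M. van der Schaar. Time series deconfounder. ICML, 2020.

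[11] A. D'Amour. On multi-cause approaches to causal inference with unobserved confounding. AISTATS, 2019.

[12] S. Bonhomme, E. Manresa. Grouped patterns of heterogeneity in panel data. Econometrica, 2015.

[13] S. Bonhomme, T. Lamadon, E. Manresa. Discretizing unobserved heterogeneity. Econometrica, 2022.

[14] A. Abadie, A. Agarwal, R. Dwivedi, A. Shah. Doubly robust inference in causal latent factor models. Preprint, 2024.

[15] N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.

[16] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

[17] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[18] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[19] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Annals of Statistics, 2023.

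[20] Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR, 2025.

[21] K. Engelen, M. Suilen, T. D. Simão, N. Jansen, F. A. Oliehoek, G. A. Pérez. Safe policy improvement from abstracted observations. arXiv:2612.34767, 2026.

[22] J. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, G. Zbaganu. Relative entropy under mappings by stochastic matrices. Linear Algebra and its Applications, 1993.

[23] T. S. Jayram. Hellinger strikes back. RANDOM, 2009.

[24] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation. NeurIPS, 2024.

[25] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[26] A. Kumar, R. Kannan. Clustering with spectral norm and the k-means algorithm. FOCS, 2010.

[27] S. Ahmadian, A. Norouzi-Fard, O. Svensson, J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. FOCS, 2017.

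---

# Supplementary Material

## A Supporting Lemmas

For nonnegative vectors $p,q$ on a finite set, write $p(f)=\sum pf$, $\|f\|_p=p(f^2)^{1/2}$ and $H(p,q)=\|\sqrt p-\sqrt q\|_2$. The metric $H$ does not increase when we apply a Markov kernel or drop coordinates. For probability vectors, $H^2\le\min\{2,\mathrm{KL}\}$. The Cauchy–Schwarz and triangle inequalities give
$$|p(f)-q(f)|\le H(p,q)\,(\|f\|_p+\|f\|_q),\qquad \|f\|_p\le\|f\|_q+\|f\|_\infty H(p,q).\tag{1}$$

We use the following result from [22]. If any two rows of a Markov kernel are within total variation $\theta$, then applying the kernel multiplies every $f$-divergence by at most $\theta$. This includes $H^2$ and $\chi^2$.

The next lemma is known up to its constant [23, 24]. Both lemmas are proved in Appendix C.

**Lemma A.1.** *Let $p,q$ be laws of a finite sequence. Let $h_j$ be the distance $H$ between their conditional laws of term $j$ given the earlier terms. Then $H^2(p,q)\le4\,\mathbb E_p\sum_jh_j^2$.*

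**Lemma A.2.** *Let an $L$-mixing chain $(s_t)_{t\le\tau}$ have kernels $M_t$ and marginals $q_t$.*

*(i) Let any other chain have kernels $M'_t$ and marginals $p_t$. Then*
$$\sum_tH^2(p_t,q_t)\le16L\Big\{H^2(p_1,q_1)+\sum_{t,s}p_t(s)\,H^2\big(M'_t(\cdot|s),M_t(\cdot|s)\big)\Big\}.$$

*(ii) For any functions $f_t$, we have $\mathrm{Var}\big(\sum_tf_t(s_t)\big)\le4L\sum_t\|f_t\|_{q_t}^2$.*

## B Proofs of Results in the Main Body

### B.1 Lemma 3.1

By symmetry, assume that $P$ is covered. Let $\Delta=\mathcal D(e\|P)+\mathcal D(e\|Q)$, which we may assume is finite.

Put $\bar e_t(s)=e(s_t=s,c_t=1)$. Where this is positive, let $\Gamma^e_t(\cdot|s)$ be the law under $e$ of $(r_t,s_{t+1})$ given that event. We regard $\bar e,b,n,w$ as vectors indexed by $(t,s)$, so that sums and norms run over all steps. Define three functions of $(t,s)$:
$$j^P=H(\Gamma^e,\Gamma^P),\qquad j^Q=H(\Gamma^e,\Gamma^Q),\qquad k=H(\Gamma^P,\Gamma^Q).$$
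In either component, the numbers $r+V_{t+1}(s')$ lie in an interval of length $D$, and $V_t(s)$ is an average of them. Hence $|\delta^P|,|\delta^Q|\le D$.

**Step 1: logged occupancies and kernels.** We have $\mathcal D(e\|P)=\sum_{t=0}^\tau\kappa_t$. Here $\kappa_0$ is the relative entropy of the initial laws, and for $t\ge1$,
$$\kappa_t=\sum_se(s_t=s)\,\mathrm{KL}\big(e(a_t,r_t,s_{t+1}\in\cdot\,|s_t=s)\,\big\|\,P_t(\cdot|s)\big).$$
Replace $a_t$ by $c_t$ and apply the chain rule. This gives $\|j^P\|^2_{\bar e}\le\mathcal D(e\|P)$, and likewise for $Q$. The triangle inequality then gives
$$\|k\|_{\bar e}\le\sqrt{2\Delta},\qquad H^2(P_0,Q_0)\le2\Delta .$$

The chain $R_e$ has the same state marginals as $e$. By Lemma A.2(i), the vector of these marginals is within $H$-distance $4\sqrt{L\Delta}$ of the vector of logged state marginals of $P$. Now compare both $\bar e$ and $b^P$ with the vector $e(s_t=s)P_t(c_t=1|s)$. The first comparison costs at most $\sqrt\Delta$, and the second at most $4\sqrt{L\Delta}$. The same argument applies to $Q$, so
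$$H(\bar e,b^P)\le5\sqrt{L\Delta},\qquad H(\bar e,b^Q)\le5\sqrt{L\Delta}.\tag{2}$$
Using (1), the bound $k\le\sqrt2$, and coverage,
$$\|k\|_{b^P}\le6\sqrt{2L\Delta},\qquad\|k\|^2_{n^P}\le72\,CL\Delta .\tag{3}$$

**Step 2: weights.** Apply Lemma A.2(i) to the two state chains under $\mu$, using the mixing of $Q$. By (3),
$$H^2(n^P,n^Q)\le16L(2\Delta+72CL\Delta),\qquad\text{so}\qquad H(n^P,n^Q)\le35L\sqrt{C\Delta}.$$
In both components, $\sqrt{wb}=\min\{\sqrt n,\sqrt{Cb}\}$ and $w\le C$. Hence, at every $(t,s)$,
$$\sqrt{\bar e}\,\big|\sqrt{w^P}-\sqrt{w^Q}\big|\le\big|\sqrt{n^P}-\sqrt{n^Q}\big|+2\sqrt C\Big(\big|\sqrt{\bar e}-\sqrt{b^P}\big|+\big|\sqrt{\bar e}-\sqrt{b^Q}\big|\Big).$$
Multiplying by $\sqrt{w^P}+\sqrt{w^Q}\le2\sqrt C$ and using (2), we obtain
$$\|w^P-w^Q\|_{\bar e}\le2\sqrt C\big(35L\sqrt{C\Delta}+20\sqrt{CL\Delta}\big)\le110\,CL\sqrt\Delta .\tag{4}$$

**Step 3: value functions.** Let $F_t=V^P_t-V^Q_t$, and define
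$$\beta_t(s)=(\Gamma^P_t\delta^Q_t)(s),\qquad \xi_t(s,s')=F_{t+1}(s')-(\Gamma^P_tF_{t+1})(s),\qquad\sigma_t^2(s)=(\Gamma_t^P\xi_t^2)(s).$$
Since $\Gamma^Q\delta^Q=0$, (1) gives $|\beta|\le2Dk$. The span condition gives $|\xi|\le2D$. The Bellman equations give $F_t=\beta_t+\Gamma^P_tF_{t+1}$, and therefore
$$\delta^P_t-\delta^Q_t=F_{t+1}(s_{t+1})-F_t(s_t)=\xi_t-\beta_t .\tag{5}$$
Summing over $t$ yields $\sum_t\beta_t(s_t)=F_1(s_1)+\sum_t\xi_t$.

Run $\mu$ in the component $P$, so that the $\xi_t$ are martingale differences. Taking means, and using coverage for the last equality,
$$P_0(F_1)=n^P(\beta)=b^P(w^P\beta).\tag{6}$$
Taking variances, and using Lemma A.2(ii) and (3),
$$\mathrm{Var}_{P_0}(F_1)+\|\sigma\|^2_{n^P}\le4L\|\beta\|^2_{n^P}\le1152\,CD^2L^2\Delta\le\big(34\,DL\sqrt{C\Delta}\big)^2.\tag{7}$$

**Step 4: the difference of scores.** Write $w^P\delta^P-w^Q\delta^Q=w^P(\delta^P-\delta^Q)+(w^P-w^Q)\delta^Q$. By (5) and (6),
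$$\mathbb E_e[\psi_P-\psi_Q]=J_1+J_2+J_3+J_4,$$
where
$$J_1=\mathbb E_eF_1(s_1)-P_0(F_1),\qquad J_2=\bar e\big(w^P\,\Gamma^e\xi\big),$$
$$J_3=b^P(w^P\beta)-\bar e(w^P\beta),\qquad J_4=\bar e\big((w^P-w^Q)\,\Gamma^e\delta^Q\big).$$

For $J_1$, apply (1) to $F_1-P_0(F_1)$ and use (7):
$$|J_1|\le\sqrt\Delta\,\big(68DL\sqrt{C\Delta}+2D\sqrt\Delta\big)\le70\,CDL\Delta .$$

For $J_2$, since $\Gamma^P\xi=0$, (1) gives $|\Gamma^e\xi|\le j^P(2\sigma+2Dj^P)$. By (1), (2) and (7),
$$\|w^P\sigma\|_{\bar e}\le\sqrt C\,\|\sigma\|_{n^P}+2CD\cdot5\sqrt{L\Delta}\le44\,CDL\sqrt\Delta .$$
Thus
$$|J_2|\le2\|w^P\sigma\|_{\bar e}\|j^P\|_{\bar e}+2CD\|j^P\|_{\bar e}^2\le90\,CDL\Delta .$$

For $J_3$, by (1), (2) and (3),
$$|J_3|\le5\sqrt{L\Delta}\cdot2CD\,\big(\|k\|_{b^P}+\|k\|_{\bar e}\big)\le100\,CDL\Delta .$$

For $J_4$, since $\Gamma^Q\delta^Q=0$, we have $|\Gamma^e\delta^Q|\le2Dj^Q$. By (4) and Cauchy–Schwarz, $|J_4|\le220\,CDL\Delta$.

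The four bounds sum to $480\,CDL\Delta\le B\Delta$. ∎

### B.2 Theorem 3.3

Let $U_i$ be the type of episode $i$. Define
$$\Lambda_0=\frac1T\sum_i\log P_{U_i}(X_i),\qquad V^\circ(\mu)=\frac1T\sum_i\psi_{P_{U_i}}(X_i).$$
We use three events, each of probability at least $1-\alpha/3$.

**First event.** If $e$ is the empirical law of at most $T$ episodes, then $R_e$ is determined by the $d$ counts of $(t,s,a,r,s')$. It therefore belongs to a fixed family of at most $(T+1)^d$ laws.

Condition on the types. Fix labels $z_i\in\{1,\dots,m\}$ and an $m\times m$ array $(R_{uz})$ from this family. The product $\prod_iR_{U_iz_i}(X_i)/P_{U_i}(X_i)$ has mean at most one. Apply Markov's inequality and a union bound over at most $m^T(T+1)^{m^2d}$ choices. Simultaneously for all labels and arrays,
$$\frac1T\sum_i\log R_{U_iz_i}(X_i)\le\Lambda_0+G .\tag{8}$$

**Second event.** The quantity $T(V^\circ(\mu)-V(\mu))$ is a sum of martingale differences. Each episode contributes one bounded by $\tau$, followed by $\tau$ bounded by $CD$. Azuma's inequality and a union bound give $|V^\circ(\mu)-V(\mu)|\le\zeta$ for all $\mu\in\Pi$.

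**Third event.** Hoeffding's inequality gives $|\bar R-V(\pi)|\le\zeta$.

We now work on the intersection of these events.

*Part 1.* Fix $\mu$, with its fitted components and labels. Let $e_{uz}$ be the empirical law of the $T_{uz}$ episodes with $(U_i,z_i)=(u,z)$, omitting empty groups. By (8),
$$\sum_{u,z}\frac{T_{uz}}T\mathcal D(e_{uz}\|P_u)\le G,\qquad \sum_{u,z}\frac{T_{uz}}T\mathcal D(e_{uz}\|Q_z)\le G+\Lambda_0-\Lambda_\mu .\tag{9}$$
Each $P_u$ is stable, and each $Q_z$ is stable and covered. Applying Lemma 3.1 to every group gives
$$|\hat V(\mu)-V^\circ(\mu)|\le B(2G+\Lambda_0-\Lambda_\mu).$$
Since $\Lambda_0\le\Lambda^*$, part 1 follows.

*Part 2.* If the algorithm always defers, there is nothing to prove. Otherwise
$$V(\hat\mu)\ge\hat V(\hat\mu)-\mathrm{rad}(\hat\mu)>\bar R+\zeta\ge V(\pi).$$

*Part 3.* The true components are feasible in step 2, so $\Lambda_\mu\ge\Lambda_0$. In the fit attaining $\Lambda^*$, replace each component by $R_e$, where $e$ is the empirical law of its cluster. This cannot lower the likelihood, because $\mathcal D\ge0$. Hence (8) gives $\Lambda^*\le\Lambda_0+G$, and so $\mathrm{rad}(\mu)\le3BG+\zeta$.

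By part 1, the largest lower bound in step 4 is at least $V(\mu)-2\,\mathrm{rad}(\mu)$. If the test passes, $V(\hat\mu)$ is at least this large. If it fails, then
$$V(\pi)\ge\bar R-\zeta\ge V(\mu)-2\,\mathrm{rad}(\mu)-2\zeta .$$
In both cases the regret is at most $6BG+4\zeta$. ∎

### B.3 Theorem 4.1 and Corollary 4.2

Assume that $\mathrm{KL}(\bar P\|\bar Q)<\infty$, since otherwise the bound is vacuous. Let $e$ be the conditional law of $X$ given $(U,Z)$. Apply Lemma 3.1 conditionally, and use $\mathbb E\psi_{P_U}(X)=V(\mu)$:
$$\big|\mathbb E\psi_{Q_Z}(X)-V(\mu)\big|\le B\,\mathbb E\big[\mathrm{KL}(e\|P_U)+\mathrm{KL}(e\|Q_Z)\big].$$
The first expectation is $I(Z;X|U)$. Given $X$, the label $Z$ is independent of $U$, so $I(Z;X|U)\le I(Z;X)$.

For the second expectation, factor the likelihood ratio as
$$\frac e{Q_Z}=\frac e{P_U}\cdot\frac{P_U}{\bar P}\cdot\frac{\bar P}{\bar Q}\cdot\frac{\bar Q}{Q_Z}.$$
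Taking expected logarithms gives
$$\mathbb E\,\mathrm{KL}(e\|Q_Z)=I(Z;X|U)+I(U;X)+\mathrm{KL}(\bar P\|\bar Q)-\mathbb E\,\mathrm{KL}\big(\rho(\cdot|X)\|\rho\big).$$
The subtracted term is at least $I(Z;X)$, and hence at least $I(Z;X|U)$. So the second expectation is at most $I(U;X)+\mathrm{KL}(\bar P\|\bar Q)$. This proves the theorem.

For the corollary, use the second population as the working model. Then $\bar Q=\bar P$, so $(Z,X)$ has the law of $(U',X)$. Consequently $\mathbb E\psi_{Q_Z}(X)=V'(\mu)$ and $I(Z;X)=I(U';X)$. ∎

### B.4 Theorem 4.3

Consider any component that satisfies the positivity condition, and any $\mu$. Both of its state chains have transition probabilities at least $\lambda$, so they contract total variation by $1-\lambda$ at each step. Also $b_t(s)\ge\lambda^2$. The component is therefore stable and covered with the stated constants, and $B=O(\lambda^{-4})$. Positivity also implies $2SA\le1/\lambda$.

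**Clustering.** Let $\Phi$ be the $T\times d$ matrix whose row $i$ lists the indicators of $(t,s_t,a_t,r_t,s_{t+1})$ in episode $i$. Given the types, this row has mean $\theta_{U_i}$. Let $\Theta$ be the matrix of these means, which has at most $m$ distinct rows.

The chain of tuples $(s_t,a_t,r_t,s_{t+1})$ is $(L+1)$-mixing. By Lemma A.2(ii), each row of $\Phi-\Theta$ has covariance of operator norm at most $4(L+1)$. Each row also has squared length at most $2\tau$.

We use the matrix Chernoff bound [25]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose expectation has norm at most $v$. With probability at least $1-\alpha'$, the sum has norm at most $2v+R\log(d/\alpha')$. Hence, with probability at least $1-\alpha/3$,
$$\|\Phi-\Theta\|_{\rm op}^2\le8(L+1)T+2\tau\log(3d/\alpha)=O(LT).$$

As in [26], let $\hat\Phi$ be the best approximation to $\Phi$ of rank at most $m$. Then $\hat\Phi-\Theta$ has rank at most $2m$ and operator norm at most $2\|\Phi-\Theta\|_{\rm op}$. So $\|\hat\Phi-\Theta\|_F^2=O(mLT)$.

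Cluster the rows of $\hat\Phi$ with a polynomial-time constant-factor approximation to $m$-means [27]. This gives centers $g_z$ and labels $z_i$. The rows of $\Theta$ form a feasible clustering, so the triangle inequality gives
$$\frac1T\sum_i\|g_{z_i}-\theta_{U_i}\|_2^2=O(mL).\tag{10}$$

**Fitted components.** Let $y_t(s)$ be the sum of the entries of the block $g_z(t,s,\cdot)$. Define $Q_{z,t}(\cdot|s)$ as the Euclidean projection of $g_z(t,s,\cdot)/\max\{\lambda,y_t(s)\}$ onto the probability vectors with all entries at least $\lambda$. Define the initial law by projecting $y_1$ in the same way. Set
$$\tilde V(\mu)=\frac1T\sum_i\psi_{Q_{z_i}}(X_i).$$

Each block has at most $1/\lambda$ entries, and each true block sum is at least $\lambda$. Projection does not increase the distance to a true kernel. Therefore
$$\|Q_{z,t}(\cdot|s)-P_{u,t}(\cdot|s)\|_2\le2\lambda^{-3/2}\,\|g_z(t,s,\cdot)-\theta_u(t,s,\cdot)\|_2 .$$
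The initial laws differ by at most $\lambda^{-1/2}\|g_z-\theta_u\|_2$.

For probability vectors $x,p,q$ with $q\ge\lambda$, the $\chi^2$ bound and Pinsker's inequality give
$$\mathrm{KL}(x\|q)\le\frac{\|x-q\|_2^2}{\lambda}\le\frac4\lambda\,\mathrm{KL}(x\|p)+\frac2\lambda\,\|p-q\|_2^2 .$$
Summing over steps and states,
$$\mathcal D(e\|Q_z)\le\frac4\lambda\,\mathcal D(e\|P_u)+O(\lambda^{-4})\,\|g_z-\theta_u\|_2^2 .$$

**Error.** Work on the first two events of Section B.2. The first inequality in (9) holds for every labeling, and the condition on $T$ gives $G\le\log m+2$. Applying Lemma 3.1 to each group and using (10),
$$|\tilde V(\mu)-V^\circ(\mu)|\le B\big\{(1+4/\lambda)G+O(\lambda^{-4}mL)\big\}=O(m/\lambda^9).$$
Adding $|V^\circ(\mu)-V(\mu)|\le\zeta$ completes the proof. ∎

### B.5 Theorem 5.1

**Construction.** The states are $\{\ast,0,1\}$, and the initial state is $\ast$. Divide the first $NL$ steps into $N$ blocks of length $L$. The last step of a block always leads to $\ast$. At any other step in a block, the next state equals the action just taken. After the blocks, all transitions lead to $\ast$, the expert acts uniformly, and rewards are fair coins.

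Let $U=(U^1,\dots,U^N)$ have independent Bernoulli$(1/3)$ coordinates. In block $j$, the expert in state $\ast$ plays action 1 with probability $(1+U^j)/C$. In state 0 or 1 she repeats that action. Action 0 yields a fair coin as its reward. Action 1 yields $1-U^j$ in population $+$ and $U^j$ in population $-$.

**Observed law.** The blocks are independent. A block is treated throughout with $U^j=0$ with probability $\frac23\cdot\frac1C$. It is treated throughout with $U^j=1$ with the same probability, $\frac13\cdot\frac2C$. Exchanging the rewards of the two types therefore leaves the law of $X$ unchanged.

*Part 1.* Any $L$ consecutive transitions include a reset to $\ast$, so all state chains are $L$-mixing. The values of $\mu_0$ and $\mu_1$ do not depend on the state, so $D=1$. The expert follows $\mu_1$ through a block with probability at least $1/C$. She follows $\mu_0$ with probability at least $1-2/C\ge1/C$. After the blocks, she takes each action with probability $1/2$. This gives coverage.

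*Part 2.* Information adds over the blocks. Within a block, all information about $U^j$ is in an outcome $Y$ with three values: treated with reward 1, treated with reward 0, or untreated. Using $\log x\le x-1$,
$$I(U^j;Y)\le\mathbb E\,\frac{\mathbb P(Y|U^j)}{\mathbb P(Y)}-1=\frac1C+\frac2C-\frac4{3C}+\frac{2/(9C^2)}{1-4/(3C)}\le\frac2C .$$

*Part 3.* We have $V_\pm(\mu_1)=\tau/2\pm NL/6$ and $V_\pm(\mu_0)=\tau/2$.

*Part 4.* Under any supervised policy $\mu$, the joint law of $U$, the states and the actions is the same in both populations. The two mean rewards sum to one at every step, so $V_+(\mu)+V_-(\mu)=\tau$. The two regrets of $\mu$ therefore sum to $NL/6$. A learner's output has the same law in both populations, so its expected regret is at least $NL/12$ in one of them. ∎

## C Proofs of the Supporting Lemmas

**Proof of Lemma A.1.** Draw the sequence from $p$. Let $\gamma_j$ be the square root of the ratio of the conditional probabilities of term $j$ under $q$ and $p$. Given the past,
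$$\mathbb E\gamma_j=1-h_j^2/2,\qquad\mathbb E(\gamma_j-1)^2\le h_j^2 .$$
Also $H^2(p,q)=2\big(1-\mathbb E\prod_j\gamma_j\big)$.

Let $f(y)=\frac12\{(2-y)_+^2-1\}$. Then $f(1)=0$, $f(y)\ge1-y$, and $f'$ is 1-Lipschitz. For $0\le y\le2$, Taylor's inequality gives
$$\mathbb Ef(y\gamma_j)-f(y)\le\tfrac12(2-y)\,y\,h_j^2+\tfrac12y^2h_j^2\le2h_j^2 .$$
For $y>2$, we have $f(y\gamma_j)-f(y)\le2(1-\gamma_j)_+^2$, which gives the same bound. Telescoping over the partial products,
$$H^2(p,q)\le2\,\mathbb Ef\Big(\prod_j\gamma_j\Big)\le4\,\mathbb E\sum_jh_j^2 .\qquad∎$$

**Proof of Lemma A.2.** (i) Let $\eta_0=H^2(p_1,q_1)$, and for $t\ge1$ let $\eta_t$ be the step-$t$ term inside the braces. Put
$$x_t^2=4\sum_{j=\max(0,t-L)}^{t-1}\eta_j .$$
For $t\le L$, Lemma A.1 gives $H(p_t,q_t)\le x_t$.

For $t>L$, start from $p_{t-L}$ and apply the kernels $M_{t-L},\dots,M_{t-1}$. By Lemma A.1, the resulting law is within $x_t$ of $p_t$. By contraction, it is within $\frac12H(p_{t-L},q_{t-L})$ of $q_t$. Hence
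$$H(p_t,q_t)\le x_t+\tfrac12H(p_{t-L},q_{t-L}).$$
Taking Euclidean norms over $t$ gives $\sum_tH^2(p_t,q_t)\le4\sum_tx_t^2$. Each $\eta_j$ appears in at most $L$ of the $x_t^2$, which proves (i).

(ii) We may center each $f_t$. Apply $\chi^2$ contraction to the laws $(1+\epsilon f_t)q_t$ and $q_t$, for small $\epsilon>0$. This gives
$$\mathbb E\big(\mathbb E[f_t(s_t)\,|\,s_{t+j}]\big)^2\le4^{-\lfloor j/L\rfloor}\|f_t\|^2_{q_t}.$$
Hence
$$\big|\mathrm{Cov}\big(f_t(s_t),f_{t+j}(s_{t+j})\big)\big|\le2^{-\lfloor j/L\rfloor}\,\|f_t\|_{q_t}\|f_{t+j}\|_{q_{t+j}} .$$
Sum over all pairs of steps, using $2xy\le x^2+y^2$ and $\sum_{j\in\mathbb Z}2^{-\lfloor|j|/L\rfloor}\le4L$. ∎
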